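# On Minimal Models of Two-Dimensional Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compatible path bisimilarity (CoPa-bisimilarity) reduces a digital image to a minimal closure model, which is often very small. We ask the converse question: given a finite model, is it the minimal model of some image? For two-dimensional rectangular images with 8-adjacency, we show that this is undecidable. This holds even for models with 18 proposition letters in which one point is adjacent to all others. Hence no computable function bounds the resolution needed to realise a model. The proof establishes a result about graphs: it is undecidable whether a graph is the image of a finite string graph under a locally surjective homomorphism. Recognising string graphs is decidable, and so is the corresponding problem for finite planar graphs.

## 1. Introduction

Many questions about a picture can be answered without inspecting its pixels one by one. Ciancia, Latella, Massink and de Vink [CLMV25] regard a digital image as a quasi-discrete closure model and identify points that are *CoPa-bisimilar*. They prove that these are exactly the points that a logic of conditional reachability cannot tell apart. The resulting *minimal model* can be tiny: in one of their examples, a maze of 64M pixels reduces to seven points.

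Minimal models are computed from images. In this paper we ask whether one can go back. *Given a finite model, is there an image of which it is the minimal model?* The question leaves little room for encoding anything. The input contains no formula, and it prescribes every equivalence class and every adjacency between classes. One only chooses how many connected areas each class has, and where they lie.

Two classical results suggest that the question is decidable. If each class must be a single area, we are close to the recognition of string graphs, which is in NP [SSS03]. If a class may have many areas but areas cannot cross, we are close to the existence of a finite planar emulator. That property is closed under minors [Fel85, CDHK13], and so can be tested in polynomial time [RS]. Images with 8-adjacency allow both repetition and crossing, since two diagonal lines of pixels can pass through one another. We show that the combination is undecidable.

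The main obstacle is that a gadget cannot be forced to work wherever it occurs, because repeating areas can unwind the cycles on which it relies. We therefore count failures. Our model contains a grid drawn on a sphere with four holes. Euler's formula shows that, in any realisation, the boundary of a hole appears some number $P>0$ of times without being unwound, and that the grid has only $O(P)$ relevant defects. Each such appearance starts a large fixed number of attempts to build a periodic tiling. There are too few defects to stop them all.

*Contributions.* We prove the following.

- It is undecidable whether a finite connected graph has a finite emulator that is a string graph (Theorem 6.10).
- It is undecidable whether a finite symmetric model is the minimal model of a two-dimensional image with 8-adjacency. This holds even with 18 proposition letters and a point adjacent to all others (Theorem 6.11).
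- No computable function bounds the size of the smallest such image in terms of the size of the model (Corollary 6.12).

*Further related work.* Minimisation of images with 8-adjacency is developed and implemented in [CGL+26]. A reachability logic for the class of all polyhedra is axiomatised in [BBC+24]. Kontchakov et al. [KNPZ13] prove satisfiability undecidable for several logics of regions in the plane. Their formulas assert that regions are connected, a property that is not invariant under bisimilarity.

String graphs may need exponentially many crossings [KM91], and an exponential upper bound makes their recognition decidable [PT02, SS04]. Homomorphism indistinguishability over string graphs, a different problem, was recently shown undecidable [OQI26]. Planar emulators are strictly more general than planar covers [RY10], which is why Section 6 cannot simply use covering theory.

Three ingredients of our proof are borrowed. Confining strings by a planar skeleton is familiar from hardness proofs for string graphs [Kra91]. The weighted Euler count is a case of the combinatorial Gauss–Bonnet formula [MW02]. The branched covers in Lemma 6.1 are the classical Lattès maps.

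*Structure.* Section 2 fixes terminology. Section 3 relates images to layouts of graphs, and Section 4 treats tilings with defects. Section 5 associates a graph with each tile set. Section 6 proves the reduction correct and derives the main results. Section 7 concludes. The bound on the number of proposition letters is proved in the appendix.

## 2. Preliminaries

Graphs are simple and, apart from the infinite grid of Section 5, finite. We write $[m;n]$ and $[m;n)$ for intervals of integers.

**Definition 2.1 (Model, image).** A *model* is a graph with a valuation of proposition letters, that is, a finite symmetric quasi-discrete closure model. An *image* is a model whose points, called *pixels*, form a rectangle $[0;m]\times[0;n]$. Two pixels are adjacent if their $\ell_\infty$-distance is $1$. •

We use the following description of CoPa-bisimilarity [CLMV25, Section 5]. It is the largest symmetric relation $B$ such that related points satisfy the same letters and:

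$(*)$ if $x\,B\,y$ and $x'$ is adjacent to $x$, then there is a path $y=y_0,\dots,y_n$, with $n\ge0$, such that $x\,B\,y_i$ for $i<n$ and $x'\,B\,y_n$.

It is an equivalence relation. The *minimal model* of a model has the equivalence classes as its points, with the inherited valuation. Distinct classes are adjacent if they contain adjacent points. A model is *minimal* if its classes are singletons. Models are compared up to isomorphism.

**Definition 2.2 (Emulator, string graph).** An *emulator* of a connected graph $H$ is a non-empty graph with a homomorphism to $H$ that maps the neighbours of each vertex *onto* the neighbours of its image. A *string graph* is the intersection graph of finitely many curves, or equivalently compact connected polyhedra, in the plane. •

A *Wang tile* $t$ is a quadruple of colours $(t_W,t_E,t_S,t_N)$. A *tiling* assigns tiles to $\mathbb Z^2$ so that colours agree on common sides. It is *periodic* if it has periods $(p,0)$ and $(0,p)$ for some $p\geq1$.

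**Theorem 2.3** ([GK72]). *It is undecidable whether a finite non-empty set of Wang tiles admits a periodic tiling.*

## 3. Images and Layouts

We first remove the pixels from the problem.

**Definition 3.1 (Layout).** A *layout* of a connected graph $H$ is a non-empty finite family of compact connected polyhedra in the plane, called *regions*, each labelled by a vertex of $H$, such that:

- (L1) regions that meet have equal or adjacent labels;
- (L2) every $a$-region meets a $b$-region, for each neighbour $b$ of $a$. •

By merging regions that meet and have the same label, we see that $H$ has a layout if and only if it has an emulator that is a string graph.

**Example 3.2.** The graph obtained by subdividing every edge of $K_5$ once is not a string graph. It nevertheless has a layout, with two regions per label, because $K_5$ has a planar double cover.

Let $H^*$ be $H$ with one more vertex, the *background*, adjacent to all others.

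**Lemma 3.3.** *Let $H$ be connected and let $\mathcal M$ be a minimal model with graph $H^*$. Then $\mathcal M$ is the minimal model of an image if and only if $H$ has a layout.*

*Proof.* (*only if*) For each vertex $a$ of $H$, take the connected components of the class $a$, and replace their pixels by closed unit squares. Two such squares meet exactly when their pixels are equal or adjacent. This gives (L1), and $(*)$ gives (L2).

(*if*) Replace each region by a polygonal curve in a small neighbourhood of it, so that two curves meet exactly when their regions do. We may use segments of slope $\pm1$ that have rational endpoints and lie on pairwise distinct lines. After scaling and translating, all segments lie on lines of the two families
$$x+y\in10\mathbb Z,\qquad x-y\in10\mathbb Z+1,$$
and end at crossings of such lines.

By parity, no pixel lies on two of these lines. Pixels on different lines are adjacent exactly when they belong to the $2\times2$ block centred at the crossing of those lines. Thus the pixels of each curve form a connected set, and two curves have adjacent pixels exactly when they meet.

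Take a rectangle containing all curves with a margin. Let $q$ send each pixel on a curve to the label of that curve, and all other pixels to the background. The background pixels form a connected set, since one can step diagonally across any line, and this set is adjacent to every curve.

Give each pixel $x$ the letters of $q(x)$. By (L1) and (L2), the symmetric closure of the graph of $q$ satisfies $(*)$ in the disjoint union of the image and $\mathcal M$. As $\mathcal M$ is minimal, two pixels are bisimilar exactly when they have the same value under $q$. The quotient is therefore $\mathcal M$. ∎

## 4. Tilings with Defects

Throughout the paper, $k=16000$. Fix a non-empty tile set $T$. We add marked rows and columns to its tiles, together with a counter.

**Definition 4.1 (Marked tiles).** The set $\widehat T$ has one tile for each tuple $(t,\rho,\gamma,a,b,i)$. Here $t\in T$, the *row mark* $\rho$ and *column mark* $\gamma$ are bits, $a,b$ are colours of $T$, and $i\in\mathbb Z/k$. We require $a=t_W$ if $\gamma=1$, and $b=t_S$ if $\rho=1$. The west, east, south and north colours of the tile are
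$$(t_W,\rho,a,i),\quad(t_E,\rho,a,i+\rho\gamma),\quad(t_S,\gamma,b),\quad(t_N,\gamma,b).$$
A tile is a *seed* if $\rho=\gamma=1$. It is an *origin* if, moreover, $i=0$. •

**Lemma 4.2.** *If $T$ admits a periodic tiling, then $\widehat T$ admits a periodic tiling with an origin at $(0,0)$.*

*Proof.* Let $p$ be a period. Mark the rows and columns whose index is divisible by $p$. Let $a$ be the west colour at the marked positions of the row, and $b$ the south colour at the marked positions of the column. In column $x$, put $i=\lceil x/p\rceil$ on marked rows and $i=0$ on the others. The result has period $kp$. ∎

**Definition 4.3 (Patchwork).** A *patchwork* is a finite set of *cells*, each carrying a tile of $\widehat T$, with two partial injections $R$ and $U$ on this set. Whenever they are defined, $Rs$ must match $s$ on the east and $Us$ must match $s$ on the north. A cell $s$ is *flat* if $RUs$ and $URs$ are defined and equal. •

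**Lemma 4.4.** *Suppose $T$ admits no periodic tiling. If a patchwork has $o$ origins and $R$ is undefined on $r$ cells, then at least $k(o-r)$ cells are not flat.*

*Proof.* The map $R$ splits the cells into cycles and $r$ paths. Every origin, except the last one on a path, is followed by a next origin, possibly itself. The stretch from the first up to, but excluding, the second contains exactly $k$ seeds. So there are at least $k(o-r)$ seeds. We inject the seeds into the non-flat cells.

Let $s$ be a seed. By finiteness and injectivity, there is a least $m\ge1$ such that $R^ms$ is undefined or a seed. Define $n$ likewise for $U$. Call a position $(x,y)$ *reached* if all words with $x$ letters $R$ and $y$ letters $U$ are defined at $s$ and give the same cell $s_{x,y}$. By induction on $x+y$, a position in $[0;m]\times[0;n]$ is reached if all positions of $[0;m)\times[0;n)$ strictly below it, in the product order, are reached and carry flat cells.

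Suppose all cells of $[0;m)\times[0;n)$ are flat. Then $s_{m,0}$ and $s_{0,n}$ are seeds, so columns $0,m$ and rows $0,n$ are marked. The components $a$ and $b$ force opposite sides of this $m\times n$ block to have equal $T$-colours. This gives a periodic tiling, contrary to assumption.

Hence there is a minimal position $(x,y)\in[0;m)\times[0;n)$ whose cell is not flat. We can recover $s$ from this cell. Apply $R^{-1}$ until the column mark is $1$, which takes $x$ steps by the choice of $m$. Then apply $U^{-1}$ until a seed is met, which takes $y$ steps. ∎

## 5. The Graph of a Tile Set

We define a graph $H_T$ by means of a drawing on a sphere.

Let $\Gamma$ be the group of maps $z\mapsto\pm z+2m$ of $\mathbb R^2$, with $m\in\mathbb Z^2$. The quotient $S=\mathbb R^2/\Gamma$ is an oriented sphere with four cone points, indexed by $j\in\{0,1\}^2$. The open squares of $\ell_\infty$-radius $1/8$ about the points of $\mathbb Z^2$, and their four images in $S$, are called *holes*. Their boundaries are *rims*.

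**Boards.** Choose disjoint closed intervals $I_1,\dots,I_k\subset(1/4,3/4)$ of positive length with rational endpoints. The $i$-th *board* is $B_i=I_i\times I_i$. Let $X_i$ be the convex hull of $B_i$ and $B_i+(2,0)$, and $Y_i$ that of $B_i$ and $B_i+(0,2)$.

For each $j$, choose a closed disc $D_{ij}\subset(0,1)^2$ consisting of $B_i$ and a narrow band leading to hole $j$. It is a finite union of rational rectangles and avoids the other boards. It meets the closed holes in a single segment, interior to a side of rim $j$. By choosing the bands in general position, we ensure that no point lies in more than four of the $D_{ij}$.

**Wires.** Encode the colours of $\widehat T$ by strings of $\ell$ bits. A *wire* is an oriented simple polygonal arc in $S$ that avoids the cone points. Board $i$ has the following wires.

- There are $\ell$ *horizontal wires*. They are the images of horizontal segments in the interior of $X_i$, running from $B_i$ to $B_i+(2,0)$.
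- There are $\ell$ *vertical wires*, defined likewise in $Y_i$.
- For each $j$ there is a *detector*. It runs inside $D_{ij}$ from $B_i$ into hole $j$, goes once around the cone point, and returns inside $D_{ij}$ to $B_i$. It crosses the rim twice.
- There are *switches*, specified below. They are short segments in the interior of $B_i$.

Wires other than switches are *long*. A long wire meets its board in two segments, its first and last *stub*. A switch is its own only stub. All stubs are disjoint, and we regard each as a Boolean variable.

**Clauses.** Each stub of a long wire has an associated switch, and two binary *linking clauses* state that the two have the same value. The remaining clauses of the board mention switches only, possibly including auxiliary ones. We choose them so that they can be satisfied, by some values of the auxiliary switches, exactly when the following hold.

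- (C1) The switches of the first and last horizontal stubs encode the east and west colours of a tile of $\widehat T$. Those of the first and last vertical stubs encode its north and south colours.
- (C2) If the two switches of some detector have equal values, then this tile is an origin.

Clauses are non-empty and mention no variable twice.

**Traces.** A wire $w$ gives two labels $w^0,w^1$. The *trace* $\operatorname{tr}(w^0)$ is $w$ without a short final piece, and $\operatorname{tr}(w^1)$ is $w$ without a short initial piece. The common part is the *core*. In a layout, the two labels will run side by side, and their order will be the value of the wire.

A clause $c$ gives two labels $c^0,c^1$. Their traces are polygonal trees in the interior of the board, with the following properties.

- (T1) Each literal of $c$ has a *site* on its stub, interior to the core. Both trees have a leaf there. They arrive perpendicularly to the wire from opposite sides, with $c^0$ on the left exactly when the literal is positive. The two trees meet only at these sites.
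- (T2) For each wire $w$ occurring in $c$, the tree of $c^0$ crosses the initial piece of $w$, and the tree of $c^1$ crosses the final piece. Apart from these crossings and the site, they avoid $w$.
- (T3) All other intersections among wires and trees are transversal crossings, away from the sites.

Such trees exist because a clause contains at most one stub of a long wire. Suppose it is a first stub, or that there is none. At each site, draw a hook that runs closely along the stub and crosses the initial piece. Join the hooks into a tree, avoiding the stubs of the wires of $c$, to obtain $\operatorname{tr}(c^0)$. Consider the union of this tree, those stubs and the thin areas enclosed by the hooks. Its components are contractible and each meets the boundary of the board at most once. Its complement is therefore connected, and $\operatorname{tr}(c^1)$ can be drawn through it. For a last stub, exchange the roles of the two trees and use the final pieces.

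**Scales.** The *track* of a wire is its closed $\eta$-neighbourhood, together with the closed hole if the wire is a detector. We choose $\eta$ so small that:

- each track is a disc lying in the image of the corresponding set $B_i$, $X_i$, $Y_i$, or $D_{ij}$ with its closed hole;
- each track meets its board in one component per stub;
- within distance $3\eta$ of a site or an end of a core, the wire is straight and lies inside the board;
- within distance $3\eta$ of a site, the core does not end, and the two trees are just the perpendicular segments of (T1).

Next choose $\varepsilon<\eta/10$ so that the $\varepsilon$-neighbourhoods of the two trees of each clause lie in the interior of the board and meet only within distance $\varepsilon$ of the sites.

**The grid.** Choose $h\le\varepsilon/10$, with $1/h$ an integer, such that holes, boards and the $D_{ij}$ are made of squares of the grid $h\mathbb Z^2$. Let $\widetilde K$ be this grid without the vertices and edges that meet the holes, and let $K=\widetilde K/\Gamma$.

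The graph $K$ is bipartite, and its faces are squares and the four holes. Each rim of $K$ has two corners. The other vertices on rims are *side vertices* and have degree $3$. All remaining vertices, including the corners, have degree $4$.

After a slight displacement, wires and trees avoid the vertices of $K$ and meet its edges only in transversal crossings. Each vertex and each closed edge of $K$ is also a label, and is its own trace.

**Definition 5.1 (The graph $H_T$).** The vertices of $H_T$ are the labels above. Two distinct labels are adjacent if their traces meet, except for the following pairs:

1. two edges of $K$;
2. $w^0$ and $w^1$, for a wire $w$;
3. $c^0$ and $w^1$, or $c^1$ and $w^0$, when $w$ occurs in the clause $c$. •

The graph $H_T$ is connected. All choices involve finite rational polygonal data subject to decidable conditions, so $H_T$ is computable from $T$.

## 6. Layouts and Periodic Tilings

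We show in two steps that $H_T$ has a layout exactly when $T$ admits a periodic tiling. The first step is a direct construction.

**Lemma 6.1.** *If $T$ admits a periodic tiling, then $H_T$ has a layout.*

*Proof.* Take the tiling of Lemma 4.2, with period $L$. Let $S'$ be the quotient of the plane by the maps $z\mapsto\pm z+4Lm$. It is a sphere, and $S'\to S$ is a covering away from the cone points. The copies of $B_i$ in $S'$ are the squares $B_i+2m$ with $m\in(\mathbb Z/2L)^2$. Assign to copy $m$ the tile at position $m$. Give each lifted horizontal or vertical wire the appropriate bit of the colour shared by the two tiles that it joins.

The lift of detector $j$ starting in copy $m$ ends in the reflection of this copy in $j+2m$, which is copy $-m-j$. For each pair of distinct copies $m$ and $-m-j$, give the two detector lifts between them opposite values. The equation $m=-m-j$ holds only for $j=0$ and $m\in\{0,L\}^2$. There the tile is an origin, and we choose any value. Conditions (C1) and (C2) now allow us to give values to the lifted switches so that all lifted clauses hold.

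We define the regions, using a sufficiently small $\delta>0$.

- A lifted vertex of $K$ becomes a tiny square. A lifted edge is shortened slightly, so that it still meets the squares at its ends.
- On a lifted wire with value true, move the trace of $w^0$ by $\delta$ to the left and that of $w^1$ by $\delta$ to the right. For value false, do the opposite.
- Lifted trees are kept, except that both trees are shortened by $2\delta$ at the site of each false literal.

At the site of a true literal, $c^0$ crosses only $w^0$, $c^1$ crosses only $w^1$, and the two trees meet. At the site of a false literal they meet nothing. Hence (L1) holds. Every lifted clause has a true literal, which gives (L2) for $c^0,c^1$. Every other adjacency comes from an incidence in $K$ or a transversal crossing, and is present on every lift. Deleting an unused point of $S'$ gives a layout in the plane. ∎

For the second step, fix a layout of $H_T$ and regard it as lying in a sphere $\Sigma$. We begin by extracting a planar emulator of $K$. For a vertex $u$ of $K$, let $\operatorname{st}(u)$ consist of $u$ and its incident edges.

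**Lemma 6.2.** *There is an emulator $\varphi:G\to K$, with $G$ embedded in $\Sigma$, such that:*

1. *each vertex $g$ lies in a $\varphi(g)$-region;*
2. *each $u$-region is joined to a vertex of $G$ by a connected set covered by regions with labels in $\operatorname{st}(u)$;*
3. *a region that meets the closed edge $gg'$ meets a region with label in $\operatorname{st}(\varphi(g))\cup\operatorname{st}(\varphi(g'))$.*

*Proof.* Triangulate $\Sigma$ so that all regions are subcomplexes. Let $\Pi$ be the union of the $1$-skeleta of the regions labelled by vertices or edges of $K$. Give *type* $u$ to the vertices of $\Pi$ that lie in $u$-regions. Then repeatedly let a vertex without a type inherit the type of a neighbour.

By (L2), every vertex receives a type. Regions labelled by different edges are disjoint. So, by induction, the type of a vertex in an $e$-region is an endpoint of $e$.

A *cluster* is a connected component of the vertices of one type $u$. It contains all vertices of some $u$-region, and it is covered by regions with labels in $\operatorname{st}(u)$. Adjacent clusters have adjacent types. For an edge $e=uv$, this $u$-region meets an $e$-region, which meets a $v$-region. Following the $e$-region to its first vertex of type $v$, we find an adjacent cluster of type $v$.

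Contracting the clusters and discarding loops and repeated edges thus gives an emulator $G$. Draw it in a small neighbourhood of $\Pi$, with each vertex in a $u$-region of its cluster. Property 3 holds, by compactness, if the neighbourhood is small enough. ∎

The graph $G$ is bipartite with minimum degree at least $3$, so its facial walks have length at least $4$. It need not be connected. We now measure how far it is from being a grid.

**Definition 6.3 (Excess).** A *corner* at a vertex $g$ is a pair of consecutive edges at $g$. It is a *reversal* if both edges have the same image. It is *straight* if $\varphi(g)$ is a side vertex and the images are its two rim edges. The *turn* of a corner is $0$ if it is straight, $2$ if it is a reversal over a rim edge, and $1$ otherwise. Its *angle* is $2$ minus its turn.

For a vertex $g$, and a face $f$ with Euler characteristic $\chi(f)$, put
$$\operatorname{ex}(g)=(\text{total angle at }g)-4,\qquad \operatorname{ex}(f)=(\text{total turn of }f)-4\chi(f).$$

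A face that is an open disc is called:

- a *square face* if its boundary maps once around a square;
- a *hole face* if its boundary maps once or twice around a rim, and *short* in the first case;
- a *needle* if its boundary maps to a path in one side of a rim, traversed forth and back.

All other faces are *wild*. We write $P$ for the number of short faces. •

**Lemma 6.4.** *The excess of a vertex is at least its number of reversals over non-rim edges. Short faces have excess $-2$, and all other faces have non-negative excess. A wild face of excess $0$ has a reversal over a non-rim edge. The sum of all positive excesses is $E=2P-8$; in particular, $P\ge4$.*

*Proof.* Around a vertex $g$, all edges at $\varphi(g)$ occur. If $\varphi(g)$ has degree $4$, at least four corners are not reversals, and each has angle $1$. If $\varphi(g)$ is a side vertex, getting from one rim edge to the other takes angle at least $2$, in each direction. Reversals over non-rim edges contribute a further $1$ each. This proves the first claim.

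Consider the image of a facial walk. There are three cases.

(i) It has no rim edge. Its turn is its length, which is at least $4$. If the length is $4$, it bounds a square or has a reversal.

(ii) It has only rim edges. Without reversals, it goes $m$ times around a rim and has turn $2m$. Otherwise it has at least two reversals, so its turn is at least $4$, with equality only for the boundary of a needle.

(iii) It has edges of both kinds. A maximal run of $p$ non-rim edges has $p\ge2$ and contributes $p+1$ corners of turn $1$. So turn at most $4$ requires a single run, with $p\in\{2,3\}$. If $p=2$, the run is a reversal, because no vertex off a rim has two neighbours on it. The rest is then a closed walk on the rim, which reverses or passes through a corner of the rim, so the total turn is at least $4$. If $p=3$, the run joins adjacent rim vertices. Turn $4$ then forces the rest to be straight, hence a single edge, and the walk bounds a square.

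A face that is not a disc has $\chi\le0$ and positive turn, hence positive excess. This proves the claims about faces.

Finally, angle and turn add up to $2$ at each of the $2|E(G)|$ corners. By Euler's formula, the sum of all excesses is
$$4|E(G)|-4|V(G)|-4\sum_f\chi(f)=-8.\qquad∎$$

Call a vertex $g$ *regular* if it has the same degree as $\varphi(g)$ and all its faces are square or hole faces. Each edge at $\varphi(g)$ then has a unique lift at $g$. Each face at $\varphi(g)$ has exactly one face at $g$ above it.

Call $g$ *faulty* if it is not regular and either lies on a hole face or is not over a side vertex. Call an edge *relevant* if it borders a hole face or is not over a rim edge. A *fault* is a faulty vertex together with a relevant edge at it. Let $F$ be the number of faults. The point of the next lemma is that its constant does not depend on $T$ or $h$.

**Lemma 6.5.** $F\le200P$.

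*Proof.* A relevant edge at $g$ belongs to a corner of positive angle. So there are at most $8+2\operatorname{ex}(g)$ relevant edges at $g$. We show that there are at most $12E$ faulty vertices, which gives $F\le98E\le200P$.

At most $E$ vertices have positive excess. A wild face of positive excess has turn at most $5\operatorname{ex}(f)$. Wild faces of excess $0$ have turn $4$, and by Lemma 6.4 there are at most $\sum_g\operatorname{ex}(g)$ of them. Hence at most $5E$ vertices have a corner of positive turn in a wild face.

Let $g$ be any other faulty vertex. It has total angle $4$ and no reversal over a non-rim edge. If $\varphi(g)$ has degree $4$, exactly four corners at $g$ are not reversals. If $\varphi(g)$ is a side vertex, the straight corner of the hole face and the two corners of a non-rim edge use up the whole angle. Corners of turn $1$ at $g$ lie neither in wild faces nor in needles.

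In both cases, therefore, the edges at $g$ over each edge of $K$ form one consecutive block. The corners between blocks lie in square and hole faces, in the same cyclic order as in $K$.

Since $g$ is not regular, some block has more than one edge. This block is over a rim edge, so it is next to the hole face. Thus some edge $gg'$ has a hole face on one side and a reversal at $g$ on the other. The reversal has positive turn, so it lies in a needle. As the needle has length at least $4$, its corner at $g'$ is straight. The corner of the hole face at $g'$ is then straight too. Adding the two corners of a non-rim edge, we get $\operatorname{ex}(g')\ge2$.

The edge $gg'$ is relevant. So the number of such vertices $g$ is at most
$$\sum_{\operatorname{ex}(g')\ge2}\bigl(8+2\operatorname{ex}(g')\bigr)\le6E.\qquad∎$$

A *patch* $Q$ is the part of $\widetilde K$ on and inside a cycle. A *lift* of $Q$ is a homomorphism $Q\to G$ that takes only regular values and whose composition with $\varphi$ is the projection to $K$. A lift is determined by its value at any one vertex. For a vertex $q$ of $\widetilde K$, let $F(q)$ be the number of faults at vertices over the image of $q$. Put $F(Q)=\sum_{q\in Q}F(q)$.

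**Lemma 6.6.** *Suppose a patch $Q$ has a spanning tree, rooted at $q_0$, in which no side vertex is entered through a non-rim edge. Then at most $F(Q)-F(q_0)$ regular vertices over $q_0$ fail to be the value at $q_0$ of a lift of $Q$.*

*Proof.* Start at a regular vertex over $q_0$ and lift the tree edge by edge. Suppose an edge $q'q$ lifts to $g'g$, with $g'$ regular and $g$ not. If it is a non-rim edge, then $q$ is not a side vertex. If it is a rim edge, then $g'g$ borders a hole face, because $g'$ is regular. Either way, $(g,g'g)$ is a fault. The starting vertex is recovered from $q$ and this fault by lifting the tree path backwards. So at most $F(Q)-F(q_0)$ starting vertices fail in this way.

For the others, the whole tree lifts to regular vertices. The remaining edges form a spanning tree of the dual of $Q$. As long as some of them are unchecked, some bounded face therefore has exactly one unchecked edge. The boundary of this face has a closed lift through any regular vertex over it. This is supplied by a square face or a hole face, the latter traversed twice if it is short. By uniqueness, this closed lift agrees with ours along the checked edges. So the last edge lifts as well. ∎

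We now turn to wires and clauses. Extend $\varphi$ continuously, so that it maps each edge of $G$, each closed square face and each closed short face homeomorphically onto its counterpart in $S$. A *section* over a closed disc $D\subset S$ is a continuous map $\psi:D\to\Sigma$ with $\varphi\psi=\mathrm{id}$. A lift of a patch without holes extends over its squares. It thus gives a section over any disc in the patch that projects injectively to $S$.

**Lemma 6.7.**

1. *If $z$ lies in an $a$-region and $\varphi(z)$ is defined, then $\varphi(z)$ is within $6h$ of $\operatorname{tr}(a)$, or lies in a hole that is within $6h$ of $\operatorname{tr}(a)$.*
2. *Let $a$ be a wire label and $D$ its track, or a clause label and $D$ its board. For every section $\psi$ over $D$, the set $\psi(D)$ contains an $a$-region, and it contains every $a$-region that it meets.*

*Proof.* (1) By (L2) and Lemma 6.2(2), a connected set joins $z$ to a vertex of $G$ and is covered by regions whose labels have traces within $2h$ of $\operatorname{tr}(a)$. If $z$ lies on $G$, put $y=z$. Otherwise let $y$ be a point where this set meets the boundary of the face containing $z$.

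Equal or adjacent labels have traces that meet. So Lemma 6.2(3) puts $\varphi(y)$ within $4h$ of $\operatorname{tr}(a)$. The claim follows, since a square has diameter less than $2h$.

(2) Choose an edge $e$ crossed by $\operatorname{tr}(a)$ and an endpoint $u$ of $e$. By (1), regions labelled $a$, $e$ or $u$ avoid the Jordan curve $\psi(\partial D)$. So any of them that meets $\psi(D)$ lies inside it. Now $\psi(u)$ lies in a $u$-region, which meets an $e$-region, which meets an $a$-region. ∎

We can now assign a *value* to each section $\psi$ over the track of a wire $w$. Cut the track perpendicularly at the two points of the core at distance $\eta$ from its ends. The part between the cuts is a quadrilateral, with a left and a right side, and contains all sites of $w$.

By Lemma 6.7(2), the image of $\psi$ contains a $w^0$-region. This region meets an $e$-region for every edge $e$ crossed by the core. By Lemma 6.7(1), it therefore extends beyond both cuts. Its preimage under $\psi$ thus contains an arc $\alpha_0$ crossing the quadrilateral from one cut to the other. In the same way $w^1$ gives an arc $\alpha_1$, which is disjoint from $\alpha_0$ by (L1). Fix these arcs for each $\psi$. The value of $\psi$ is *true* if $\alpha_0$ is to the left of $\alpha_1$, and *false* otherwise.

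A lift of a board, or the corresponding section, is called a *sheet*.

**Lemma 6.8.** *Let $s$ be a sheet and $c$ a clause of its board. For each stub in $c$, let a section over its track be given. Suppose it agrees with $s$ on the component of the track's intersection with the board that contains the stub. Then the values of these sections satisfy $c$.*

*Proof.* By Lemma 6.7(2) and (L2), the sheet contains a $c^0$-region and a $c^1$-region that meet. Their preimages $A_0,A_1$ lie in the $\varepsilon$-neighbourhoods of the two trees. So they have a common point $z$ within $\varepsilon$ of the site of some literal. Let $w$ be the wire of this literal, and suppose the literal is positive.

By (L2) and Lemma 6.7(1), the set $A_0$ comes close to every edge crossed by its tree. It therefore extends to distance more than $2\eta$ from the site. Until it does so, it is confined near the segment arriving from the left. Hence $A_0$ contains a path in the quadrilateral from $z$ to the left side. This path avoids $\alpha_1$, since $c^0$ and $w^1$ are not adjacent. So $z$ is to the left of $\alpha_1$.

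Similarly, $A_1$ shows that $z$ is to the right of $\alpha_0$. Thus $\alpha_0$ is to the left of $\alpha_1$, and the literal is true. For a negative literal, exchange left and right. ∎

**Lemma 6.9.** *If $H_T$ has a layout, then $T$ admits a periodic tiling.*

*Proof.* Put
$$d_i=F(X_i)+F(Y_i)+\sum_jF(D_{ij}).$$
A vertex of $K$ has at most two preimages in all the $X_i$ together, at most two in the $Y_i$, and at most four in the $D_{ij}$. Hence $\sum_id_i\le8F$. By Lemma 6.5, we can fix a board $i$ with
$$d:=d_i\le8F/k\le P/10.$$

*The patchwork.* The cells are the sheets of $B_i$. A sheet restricts to sections over the tracks of all switches. By Lemma 6.8, their values satisfy (C1) and (C2), and so define a tile.

Put $Rs=s'$ if some lift of $X_i$ restricts to $s$ on $B_i$ and to $s'$ on $B_i+(2,0)$. Define $U$ using $Y_i$. These are partial injections, by uniqueness of lifts. A lift of $X_i$ gives a section over each horizontal track that agrees with $s$ at the first stub and with $s'$ at the last. Lemma 6.8, applied to the linking clauses, shows that the colours match. The same holds for $U$.

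*Few cells are not flat.* By Lemma 6.6, $R$ is undefined on $r\le F(X_i)\le d$ cells, and $U$ is undefined on at most $F(Y_i)$ cells. So $RU$ and $UR$ are both defined on all but at most $2d$ cells.

Choose a grid vertex $b\in B_i$ and let $Q$ be the patch $b+[0,2]^2$. Deleting the non-rim edges at side vertices leaves $Q$ connected, so Lemma 6.6 applies. Also $F(Q)\le8F$, since each point of $S$ has at most eight preimages in this square.

Suppose $Q$ has a lift $\lambda$ with $\lambda(b)=s(b)$. If $RUs$ and $URs$ are defined, both take the value $\lambda(b+(2,2))$ at $b$, so they are equal. The number of non-flat cells is therefore at most
$$2d+8F\le1601P.$$

*Many cells are origins.* For each $j$, choose a root $q_0$ on the segment where $D_{ij}$ meets the rim, and a spanning tree of $D_{ij}$ containing this segment. This tree satisfies the hypothesis of Lemma 6.6.

A short face over hole $j$ has one vertex $g$ over $q_0$. If $g$ is not regular, the two edges of the face at $g$ give faults. Since each edge borders at most two faces, this happens for at most $F(q_0)$ faces. If $g$ is regular, it determines the face. Thus, for all but at most $F(D_{ij})$ of these faces, $D_{ij}$ has a lift with value $g$ at $q_0$.

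Such a lift agrees with the short face along the whole segment, by uniqueness. Together they give a section over the track of detector $j$, which agrees with *the same sheet* at both stubs. By the linking clauses, the two switches of the detector have equal values in this sheet. By (C2), the sheet is an origin.

A sheet arises in this way from at most one face for each $j$. Hence the number of origins is $o\ge(P-d)/4$, and
$$k(o-r)\ge\frac{k(P-5d)}4\ge\frac{kP}8=2000P.$$
As $P>0$, this exceeds the number of non-flat cells. By Lemma 4.4, $T$ admits a periodic tiling. ∎

The two steps combine to give the main results.

**Theorem 6.10.** *It is undecidable whether a finite connected graph has a finite emulator that is a string graph.*

*Proof.* By Lemmas 6.1 and 6.9, the graph $H_T$ has a layout if and only if $T$ admits a periodic tiling. Now apply Theorem 2.3. ∎

**Theorem 6.11.** *It is undecidable whether a finite symmetric model is the CoPa-minimal model of a two-dimensional image with 8-adjacency. This remains so for minimal models with 18 proposition letters in which one point is adjacent to all others.*

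*Proof.* Give each vertex of $H_T^*$ a letter of its own. The resulting model is minimal. By Lemmas 3.3, 6.1 and 6.9, it is the minimal model of an image exactly when $T$ admits a periodic tiling. Proposition A.1 provides a model with the same properties and only 18 letters. ∎

**Corollary 6.12.** *There is no computable function $f$ with the following property: every $n$-point model over 18 letters that is the minimal model of a two-dimensional image with 8-adjacency is the minimal model of such an image with at most $f(n)$ pixels.*

*Proof.* Otherwise, minimising all images with at most $f(n)$ pixels would decide the problem of Theorem 6.11. ∎

## 7. Conclusions

Passing from an image to its minimal model is efficient, but the models obtained in this way cannot be recognised by an algorithm. The compression that CoPa-bisimilarity achieves exceeds every computable bound, even when measured against the smallest image with the same minimal model. Only the adjacencies between equivalence classes and the topology of the plane are needed for this.

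Our construction depends on crossings, and so does not apply to images with 4-adjacency. We leave that case open. We have not tried to minimise the number of letters, and it would be interesting to know whether three colours already give undecidability.

## Appendix A

We show that a fixed palette suffices.

**Proposition A.1.** *From $T$ one can compute a minimal model with 18 letters, and with a point adjacent to all others, that is the minimal model of an image exactly when $T$ admits a periodic tiling.*

*Proof.* We first make the choices of Section 5 so that $H_T$ has bounded chromatic number.

Divide the central part of each board into a large square array of boxes, each holding at most one switch. The stubs of long wires lie in the margin. Each horizontal wire is aligned with its own row of the array, and its two switches are in the end boxes of that row. Vertical wires are treated likewise.

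Take a Boolean circuit with binary gates that tests (C1) and (C2). Draw it on the array with horizontal and vertical lines, keeping gates, bends and crossings well apart. Put a switch in every box of the drawing except the crossings. The non-linking clauses state that consecutive switches on a line agree, that gates compute correctly, and that the output is true. Each has at most three literals, and its switches lie in a window of $3\times3$ boxes. Draw its trees in the interior of that window.

Draw the trees of the linking clauses of a horizontal or vertical wire within its row or column, extended across the board. The existence argument of Section 5 applies within all these rectangles.

Windows whose positions agree modulo $3$ are equal or have disjoint interiors, and a window carries at most $19^3$ clauses. So $H_T$ has a proper colouring with the following numbers of colours.

| Labels | Colours |
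|---|---|
| Non-linking clauses | $2\cdot9\cdot19^3$ |
| Linking clauses of horizontal wires, vertical wires and detectors | $8+8+32$ |
| Detectors, one colour per wire | $4k$ |
| Horizontal wires, vertical wires, switches, vertices of $K$, edges of $K$ | $5$ |

The total is $187515$.

Next, number the vertices of $H_T$ from $1$, and attach to vertex $m$ a *tail*, that is, a path of $m$ new vertices. Colour the last vertex of each tail $\omega$ and the others alternately $\alpha$ and $\beta$, using three new colours. Call the resulting graph $H$.

A layout of $H$ restricts to one of $H_T$. Conversely, in the layout of Lemma 6.1 every region has a boundary point lying in no other region, where a tiny chain of segments can be attached as its tail. So $H$ has a layout exactly when $T$ admits a periodic tiling.

Give the background of $H^*$ one more colour. There are now fewer than $2^{18}$ colours, which we encode by 18 letters.

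The colouring is proper, so by $(*)$ bisimilar points start the same sequences of colours along walks. Consider the point at distance $t$ from vertex $m$ along its tail, where $0\le t\le m$. The shortest walk from it that avoids the background and ends at a colour of $H_T$ has length $t$. The shortest walk that ends at colour $\omega$, and uses only tail colours after its first point, has length $m-t$. These two numbers determine the point. The model is therefore minimal, and Lemma 3.3 completes the proof. ∎
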